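# Recognizing Self-Dual Cones from 5×5 Doubly Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix is doubly nonnegative (DNN) exactly when it is the Gram matrix of vectors in some self-dual cone. It is completely positive (CP) if that cone can be taken to be an orthant, and completely positive semidefinite (CPSD) if it can be taken to be a semidefinite cone. We ask what the Gram matrices of a given finite-dimensional self-dual cone reveal about the cone. Three classical properties turn out to be decided by the 5×5 Gram matrices that have rank at most three and at least two zeros above the diagonal. The cone is an orthant if and only if these matrices satisfy the Horn inequality, and it is symmetric if and only if they are CPSD. Each face of the cone is self-dual in its span if and only if those with two off-diagonal zeros in one row are CP. For larger matrices, we show that a limit of CPSD matrices is CP whenever its graph has no minor isomorphic to the wheel on five vertices. We also give explicit Horn cuts for the non-diagonal semidefinite slack matrices of self-dual polyhedral cones.

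## 1 Introduction

Let $K$ be a closed convex cone in a finite-dimensional Euclidean space, and let $\mathcal G_n(K)$ be the set of Gram matrices $(\langle y_i,y_j\rangle)$ of vectors $y_1,\dots,y_n\in K$. The cone $K$ is *self-dual* if it equals its dual with respect to the given inner product. A self-dual cone is

- an *orthant* if it is generated by an orthonormal basis;
- *symmetric* if its linear automorphisms act transitively on its interior;
- *perfect* [Bar78] if each of its faces is self-dual in its own span.

Every symmetric cone is perfect, and every orthant is symmetric.

Taking the union of $\mathcal G_n(K)$ over all orthants gives the cone $\mathcal C_n$ of completely positive (CP) matrices. The union over the cones $\mathcal S_m^+$ of real positive semidefinite matrices is the cone $\mathcal P_n$ of completely positive semidefinite (CPSD) matrices [LP15]. The union over all self-dual cones is the cone $\mathcal D_n$ of doubly nonnegative (DNN) matrices, because a maximal set of vectors with pairwise nonnegative inner products is a self-dual cone. Thus
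$$\mathcal C_n\subset\mathcal P_n\subset\operatorname{cl}\mathcal P_n\subset\mathcal D_n,$$
and the four cones coincide for $n\le4$ [BSM03].

As in [BAD09], we call a matrix in $\mathcal D_n\setminus\mathcal C_n$ *bad*. Dong and Anstreicher [DA10] give two procedures for separating a bad $5\times5$ matrix from $\mathcal C_5$. The first uses a scaled and permuted Horn matrix, and applies when the matrix has rank three and its graph has a vertex of degree two. The second uses conic programming and needs only one zero entry. It is natural to ask where such matrices come from: which self-dual cones have Gram matrices of these kinds?

There are two ways to place two zeros above the diagonal of a symmetric $5\times5$ matrix $X$. We say that $X$ has *type I* if some row contains at least two off-diagonal zeros. We say that it has *type II* if $x_{ij}=x_{kl}=0$ for four distinct indices $i,j,k,l$.

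In Section 2 we show that the bad matrices covered by the first procedure of [DA10], which have type I, occur in $\mathcal G_5(K)$ exactly when the self-dual cone $K$ is not perfect. Section 3 contains our main result: a self-dual cone is symmetric if and only if its type II Gram matrices of rank at most three are CPSD. We also show that it is an orthant if and only if the same matrices satisfy the Horn inequality. Section 4 treats matrices with $n>5$, and Section 5 gives examples and an application to isometric embeddings.

Earlier work on Gram matrices concerns particular cones. It is known that $\mathcal C_5\ne\mathcal P_5$ [FGP+15] and $\operatorname{cl}\mathcal P_5\ne\mathcal D_5$ [FW14, LP15], and that a CPSD matrix whose graph is a cycle is CP [LP15]. The graphs on which every DNN matrix is CPSD are determined in [PSVW18]. Closest to our question is [GL23], where it is proved that the Gram matrix of the extreme rays of a self-dual *polyhedral* cone is not CPSD unless it is diagonal.

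On the side of cones, orthants have been characterized by the lattice property [Pen76]. Symmetric cones have been characterized by facial homogeneity [BIL78], by spectral axioms together with the Hilbert ball property [AS78], and by transitivity assumptions [BUW23]. To our knowledge, none of the three classes has previously been characterized by testing Gram matrices of a fixed order against $\mathcal C_n$ or $\mathcal P_n$.

**Notation:** We write $A\bullet B$ for the trace inner product, $\|A\|$ for the Frobenius norm, and $e_i$ for the standard unit vectors. The graph $G(X)$ has an edge $\{i,j\}$ whenever $i\neq j$ and $x_{ij}\ne0$.

For a subset $S$ of a self-dual cone $K$, let $S'=K\cap S^\perp$. This is an exposed face, $S''$ is the smallest exposed face containing $S$, and $S'\cap S''=\{0\}$. We write $p'$ for $\{p\}'$. For a face $F$, the cone $F^*$ is the dual of $F$ *within the span of $F$*. It is pointed and contains $F$. If $F=F^*$, then the orthogonal projection onto the span of $F$ maps $K$ into $F$. An *atom* is a unit vector that generates an extreme ray of $K$.

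## 2 Recognition based on the Horn matrix

In this section we characterize perfect cones using matrices of type I. The Horn matrix
$$H=\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}$$
is copositive, so the *Horn inequality* $H\bullet X\ge0$ holds on $\mathcal C_5$. If $X$ is the Gram matrix of $y_1,\dots,y_5$, then expanding the squares gives
$$H\bullet X=\|y_1-y_3+y_4-y_5\|^2+4\langle y_1,y_3\rangle+\|y_2\|^2+2\langle y_2,\,y_4+y_5-y_1-y_3\rangle\tag{1}$$
and
$$H\bullet X=\|y_1-y_2-y_3+y_4-y_5\|^2+4\big(\langle y_1,y_3\rangle+\langle y_2,y_4\rangle-\langle y_2,y_3\rangle\big).\tag{2}$$

Our first lemma is a dual form of the copositive completion theorem of [HJR05], which is also used in [DA10]. We include a direct proof.

**Lemma 1.** *Suppose that $X\in\mathcal C_n$, that $Y\succeq0$ has at most two nonzero rows, and that $X+Y$ is componentwise nonnegative. Then $X+Y\in\mathcal C_n$.*

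*Proof.* If $Y$ is nonnegative then $Y\in\mathcal C_n$, and we are done. Otherwise $y_{ij}<0$ for some $i\ne j$. After a positive diagonal scaling we have $Y=dd^T+\delta e_je_j^T$, where $d=e_i-e_j$ and $\delta\ge0$. Then $x_{ij}\ge1$.

Let $v\ge0$ be a vector with $v_i+v_j>0$. The vectors $v+v_jd$ and $v-v_id$ are nonnegative, and
$$\frac{v_i}{v_i+v_j}(v+v_jd)(v+v_jd)^T+\frac{v_j}{v_i+v_j}(v-v_id)(v-v_id)^T=vv^T+v_iv_j\,dd^T.$$
Summing over a CP decomposition of $X$ shows that $X+x_{ij}dd^T\in\mathcal C_n$. By convexity $X+dd^T\in\mathcal C_n$, and so $X+Y\in\mathcal C_n$. $\square$

A CP matrix with a zero block is a sum of two smaller CP matrices [DA10, Lemma 1]. In our setting a semidefinite remainder appears.

**Lemma 2.** *Let $\mathcal A$ be either $\operatorname{cl}\mathcal P_n$, or $\mathcal G_n(K)$ for a perfect cone $K$. Suppose that $X\in\mathcal A$ has $x_{ij}=0$ for all $i\in I$ and $j\in J$, where $I$ and $J$ are disjoint. Then*
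$$X=X^1+X^2+Y,\qquad X^1,X^2\in\mathcal A,\quad Y\succeq0,$$
*where the rows $J$ of $X^1$, the rows $I$ of $X^2$ and the rows $I\cup J$ of $Y$ are zero.*

*Proof.* First let $X$ be the Gram matrix of $y_1,\dots,y_n\in K$. Put $F_1=\{y_j:j\in J\}'$ and $F_2=F_1'$. These faces are orthogonal, $y_i\in F_1$ for $i\in I$, and $y_j\in F_2$ for $j\in J$. The orthogonal projections $P_1,P_2$ onto their spans map $K$ into $K$. We can therefore take $X^1$, $X^2$ and $Y$ to be the Gram matrices of the vectors $P_1y_k$, $P_2y_k$ and $y_k-P_1y_k-P_2y_k$.

Next let $X\in\operatorname{cl}\mathcal P_n$. Take a sequence of tuples $A_1,\dots,A_n\succeq0$ whose Gram matrices tend to $X$. Put $R=\sum_{i\in I}A_i$ and $T=\sum_{j\in J}A_j$, and let $Z_+$ and $Z_-$ be the positive and negative parts of $R-T$. The matrix $D=R-Z_+=T-Z_-$ satisfies
$$\|D\|^2=(R-Z_+)\bullet(T-Z_-)\le R\bullet T,\tag{3}$$
so $\|D\|\to0$.

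Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the range and the kernel of $Z_+$. For $i\in I$ we have $0\preceq\Pi_2A_i\Pi_2\preceq\Pi_2R\,\Pi_2=\Pi_2D\,\Pi_2$. Hence
$$\|\Pi_2A_i\|^2=(A_i^{1/2}\Pi_2A_i^{1/2})\bullet A_i\le\|\Pi_2A_i\Pi_2\|\,\|A_i\|\le\|D\|\,\|A_i\|\to0.$$
Similarly $\|\Pi_1A_j\|\to0$ for $j\in J$.

The Gram matrix of the $A_k$ is the sum of the Gram matrices of the three families
$$\Pi_1A_k\Pi_1,\qquad \Pi_2A_k\Pi_2,\qquad \Pi_1A_k\Pi_2+\Pi_2A_k\Pi_1.$$
These three Gram matrices are bounded. Along a subsequence they converge to matrices $X^1,X^2,Y$ with the required properties. $\square$

**Lemma 3.** *Suppose that $X$ has type I and lies in $\operatorname{cl}\mathcal P_5$, or in $\mathcal G_5(K)$ for a perfect cone $K$. Then $X\in\mathcal C_5$.*

*Proof.* Apply Lemma 2 with $|I|=2$ and $|J|=1$. The matrices $X^1$ and $X^2$ are DNN with at most four nonzero rows, so they are CP. Since $Y$ has at most two nonzero rows, Lemma 1 applies. $\square$

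**Theorem 1.** *For a self-dual cone $K$, the following are equivalent.*

(a) *$K$ is perfect.*

(b) *Every type I matrix in $\mathcal G_5(K)$ lies in $\mathcal C_5$.*

(c) *Every type I matrix in $\mathcal G_5(K)$ lies in $\operatorname{cl}\mathcal P_5$.*

(d) *$H\bullet X\ge0$ whenever $X\in\mathcal G_5(K)$ has rank three and $G(X)$ has a vertex of degree two.*

*Proof.* Lemma 3 shows that (a) implies (b), and that (b) and (c) are equivalent. Clearly (b) implies (d). We assume that $K$ is not perfect and construct a matrix that violates (d).

To begin, some *exposed* face $F$ has $F\ne F^*$. Suppose not, and let $G$ be any face. If $G\ne G''$, then $G$ lies in the relative boundary of $G''$, so some nonzero vector of $(G'')^*=G''$ is orthogonal to $G$. This contradicts $G'\cap G''=\{0\}$. Every face would therefore be exposed, and $K$ would be perfect.

The cone $F^*$ contains two vectors with negative inner product, since otherwise $F^*\subset F^{**}=F$. Choose unit vectors $u,v\in F^*$ that minimize $\langle u,v\rangle=-\sigma$. Then $0<\sigma<1$, because $F^*$ is pointed.

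We use the optimality conditions for such a pair [IS05]. For $w\in F^*$, the function
$$s\mapsto\langle u+sw,v\rangle+\sigma\|u+sw\|$$
is nonnegative for $s\ge0$ and vanishes at $0$. Its derivative $\langle w,v+\sigma u\rangle$ at $0$ is therefore nonnegative. By this and the same argument with $u$ and $v$ interchanged,
$$g=v+\sigma u\in F,\qquad h=u+\sigma v\in F.$$

Let $p$ lie in the relative interior of $\{g,h\}'$. Then $p'=\{g,h\}''\subset F$, and $p\neq0$ because $F\ne K$. The pairs $g,h$ and $u,v$ span the same plane, so $p$ is orthogonal to $u$ and $v$.

If $k\in p'$ is nonzero, then $\langle u,k\rangle$ and $\langle v,k\rangle$ are nonnegative. They are not both zero, since $k\notin\{g,h\}'$. Thus, with $\epsilon=\sigma/2$, the vectors $u+\epsilon v$ and $v+\epsilon u$ have positive inner product with every unit vector of $K$ orthogonal to $p$. By compactness,
$$y_1=p+t(u+\epsilon v),\qquad y_3=p+t(v+\epsilon u)$$
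have nonnegative inner product with all of $K$ when $t>0$ is small. Hence $y_1,y_3\in K$. Let
$$y_2=2p,\qquad y_4=sg,\qquad y_5=sh,\qquad s=t(1-\epsilon)/(1-\sigma).$$
Then $y_1-y_3=y_5-y_4$, and (1) gives
$$H\bullet X=4\langle y_1,y_3\rangle-4\|p\|^2=4t^2\langle u+\epsilon v,\,v+\epsilon u\rangle=-t^2\sigma^3<0.$$
The five vectors have the same span as $p,u,v$, so $X$ has rank three. The neighbors of vertex 2 in $G(X)$ are exactly 1 and 3. $\square$

In particular, $\mathcal G_5(K)$ contains a matrix satisfying the hypotheses of [DA10, Theorem 2] if and only if $K$ is not perfect.

## 3 Recognition based on complete positive semidefiniteness

In this section we use matrices of type II to characterize symmetric cones and orthants. Only the following configurations are needed.

**Definition 1.** *A* crossing *in a self-dual cone $K$ consists of vectors $a,\bar a,b,\bar b\in K$ and a scalar $0<\gamma<1$ such that*
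$$\langle a,\bar a\rangle=\langle b,\bar b\rangle=0,\qquad z:=a+\bar a=b+\bar b,\qquad w:=a+b-\gamma z\in K.$$
*The* matrix of the crossing *is the Gram matrix of $(a,\bar b,\bar a,b,w)$.*

The matrix of a crossing has type II and rank at most three. A suitable $\gamma$ exists whenever $a+b$ lies in the relative interior of a face containing $z$. We will study the inequality
$$\|z\|^2\le\|a\|^2+\|b\|^2.\tag{4}$$
When $z$ is an identity matrix and $a,b$ are orthogonal projections, (4) says that two subspaces spanning $\Re^m$ have dimensions summing to at least $m$. Expanding $\langle z-a,z-b\rangle$ shows that every crossing satisfies
$$\|a\|^2+\|b\|^2-\|z\|^2=\langle a,b\rangle-\langle\bar a,\bar b\rangle.\tag{5}$$

**Lemma 4.** *Let $X$ be the matrix of a crossing.*

(i) *If $\Lambda=\operatorname{Diag}(2-\gamma,\gamma,\gamma,2-\gamma,2)$, then $\Lambda H\Lambda\bullet X=-4\gamma^2\langle\bar a,\bar b\rangle$.*

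(ii) *If $X\in\operatorname{cl}\mathcal P_5$, then (4) holds.*

*Proof.* Part (i) follows from (2), because $(2-\gamma)(a+b)-\gamma(\bar a+\bar b)=2w$.

For (ii), take a sequence of tuples $A,\bar B,\bar A,B,W\succeq0$ whose Gram matrices tend to $X$. Write $U\approx V$ if $\|U-V\|\to0$. By (3), we may replace $A,\bar A$ by the positive and negative parts of $A-\bar A$, and likewise for $B,\bar B$. Thus $A\bar A=B\bar B=0$. The norm of a linear combination is determined by the Gram matrix, so
$$Z:=A+\bar A\approx B+\bar B,\qquad W\approx A+B-\gamma Z.$$

Let $P$ and $Q$ be the orthogonal projections onto the ranges of $A$ and $B$. Then $PZ=ZP=A$ and $QZ\approx B\approx ZQ$. As in [ASS94], we use the matrices $S=P-Q$ and $T=I-P-Q$, which satisfy
$$S^2+T^2=I,\qquad ST=-TS.$$
Both have spectral norm at most one, $\|Z\|$ is bounded, and
$$ZS\approx SZ,\qquad ZT\approx TZ,\qquad W\approx\big((1-\gamma)I-T\big)Z.$$

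The functionals $\phi\mapsto\operatorname{tr}(Z^2\phi(T))$ are positive measures on $[-1,1]$ with bounded mass. Along a subsequence they converge weakly to a measure $\mu$, and
$$\int t\,d\mu=\lim\big(\|Z\|^2-\|PZ\|^2-\|QZ\|^2\big)=\|z\|^2-\|a\|^2-\|b\|^2.$$

Fix an odd integer $k\geq1$. Since $ST^k=-T^kS$, we have
$$2\operatorname{tr}(Z^2T^kS^2)=\operatorname{tr}\big((SZ^2-Z^2S)T^kS\big).$$
The right side is at most $2\|Z\|\,\|SZ-ZS\|$ in absolute value, so it tends to zero. Hence $\int t^k(1-t^2)\,d\mu=0$. All odd moments of $\mu$ are therefore equal, and letting $k\to\infty$ gives
$$\int t\,d\mu=\mu(\{1\})-\mu(\{-1\}).$$

It remains to show that $\mu(\{1\})=0$. For fixed $k$ and $M=((I+T)/2)^k$ we have $W\bullet MZM\ge0$. In the limit this becomes
$$\int(1-\gamma-t)\Big(\frac{1+t}2\Big)^{2k}d\mu\ge0.$$
Letting $k\to\infty$ gives $-\gamma\,\mu(\{1\})\ge0$, as required. $\square$

We next show that (4) strongly restricts the faces of a self-dual cone.

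**Lemma 5.** *Suppose that $K$ is self-dual and that every crossing in $K$ satisfies (4). Then $K$ is perfect, and each face $G$ contains a vector $c_G$ such that $\langle c_G,x\rangle=1$ for every atom $x\in G$.*

*Proof.* We use induction on $\dim K$. The lemma is clear in dimension at most one, so assume that $\dim K\geq2$.

Put $c_{\{0\}}=0$. For a nonzero face $G$, let $m$ be the point of least norm in the convex hull of the unit vectors of $G$. Since $K$ is pointed, $m\neq0$. Put $c_G=m/\|m\|^2$. The optimality conditions for $m$ give
$$\begin{gathered}\langle c_G,k\rangle\ge\|k\|\ \text{ for all }k\in G,\\ c_G\text{ is a nonnegative combination of unit vectors }k\in G\text{ with }\langle c_G,k\rangle=1.\end{gathered}\tag{6}$$
These properties determine $c_G$. Indeed, if $c$ and $\tilde c$ both have them, then $\langle c,\tilde c\rangle\ge\|c\|^2$ and $\langle c,\tilde c\rangle\ge\|\tilde c\|^2$, so $c=\tilde c$.

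Let $F$ be a maximal proper face of $K$. It is nonzero and exposed, so $F=p'$ for some unit vector $p\in K$. We claim that, for $f\in F$,
$$\langle f,k\rangle\ge\|k\|\ \text{ for all }k\in F\quad\Longrightarrow\quad\langle f+p,k\rangle\ge\|k\|\ \text{ for all }k\in K.\tag{7}$$
Adding an element of $F$ to $f$ preserves the hypothesis. By continuity we may therefore assume that $f$ is in the relative interior of $F$. Maximality of $F$ then implies that $f+k$ is interior to $K$ for every $k\in K\setminus F$. In particular $z=f+p$ is interior.

Let $\lambda>0$ be the minimum of $\langle z,\cdot\rangle$ over the unit vectors of $K$, attained at $q$. Suppose that $\lambda<1$. Then $q\notin F$. The vector $z-\lambda q$ is orthogonal to $q$, and it lies in $K$ because
$$\langle z-\lambda q,k\rangle\ge\lambda\|k\|-\lambda\|k\|=0\quad\text{for all }k\in K.$$
Since $f+\lambda q$ is interior, the vectors $a=f$, $\bar a=p$, $b=\lambda q$, $\bar b=z-\lambda q$ form a crossing. Now (4) reads $\|f\|^2+1\le\|f\|^2+\lambda^2$, a contradiction. This proves (7).

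By (7), the vector $c_F+p$ has the properties (6) for the face $K$. Therefore
$$c_K=c_F+p,\qquad\langle c_K,p\rangle=1.\tag{8}$$
Suppose that a unit vector $x$ generates an exposed ray. Then $x'$ lies in some maximal proper face $p'$, so $p\in x''$ and hence $p=x$. Thus $\langle c_K,x\rangle=1$. Straszewicz's theorem [Roc70, Theorem 18.6], applied to a compact base of $K$, shows that every atom is a limit of such vectors $x$. Consequently $\langle c_K,x\rangle=1$ for every atom.

We now show that $F=F^*$. Let $u\in F^*$, and let $f$ be the point of $F$ nearest to $c_F+u$. Then
$$f=c_F+u+r,\qquad r\in F^*,\qquad\langle r,f\rangle=0.$$
This $f$ satisfies the hypothesis of (7). By (7) and (8), the vector $u+r=f+p-c_K$ has nonnegative inner product with every atom. It therefore lies in $K$, and since it is orthogonal to $p$ it lies in $F$. Both terms on the right of $0=\langle r,c_F\rangle+\langle r,u+r\rangle$ are then nonnegative. We have shown that for every $u\in F^*$ there is $r\in F^*$ with
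$$u+r\in F,\qquad\langle r,c_F\rangle=0.$$

If $u$ is itself orthogonal to $c_F$, then (6) gives $u+r=0$, and so $u=0$ because $F^*$ is pointed. Thus no nonzero vector of $F^*$ is orthogonal to $c_F$. It follows that $r=0$ for every $u\in F^*$, which proves $F^*=F$.

Every crossing in $F$ is a crossing in $K$, so the induction hypothesis applies to $F$. Since each proper face of $K$ is a face of some maximal proper face, the proof is complete. $\square$

For the main theorem we need some standard facts about Jordan algebras. A *Euclidean Jordan algebra* is a Euclidean space with a commutative bilinear product $\circ$ and an identity, such that each multiplication operator $L_y$ is self-adjoint and commutes with $L_{y\circ y}$.

**Proposition 1.** [FK94, Chapters III and V; HOS84]

(i) *(Koecher–Vinberg) A cone is symmetric if and only if it is the cone of squares of a Euclidean Jordan algebra with the given inner product.*

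(ii) *A Euclidean Jordan algebra is an orthogonal sum of simple ones. The inner product of a simple one is determined by its product up to a positive factor.*

(iii) *Every simple Euclidean Jordan algebra, apart from the exceptional algebra of dimension 27, is isomorphic to an algebra of real symmetric matrices with product $(AB+BA)/2$.*

(iv) *(Shirshov–Cohn) A Euclidean Jordan algebra generated by its identity and two other elements has no exceptional summand.*

If an algebra has no exceptional summand, we can rescale the maps in (iii) and take their direct sum. By (ii), this gives a linear isometry that maps its cone of squares into some $\mathcal S_m^+$.

**Theorem 2.** *For a self-dual cone $K$, the following are equivalent.*

(a) *$K$ is symmetric.*

(b) *Every matrix in $\mathcal G_5(K)$ with at least two zeros above the diagonal lies in $\mathcal P_5$.*

(c) *Every type II matrix in $\mathcal G_5(K)$ of rank at most three lies in $\operatorname{cl}\mathcal P_5$.*

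(d) *Every crossing in $K$ satisfies (4).*

*Proof.* Clearly (b) implies (c), and (c) implies (d) by Lemma 4.

Assume (a). Let $X$ be the Gram matrix of $y_1,\dots,y_5\in K$, where $\langle y_1,y_3\rangle=\langle y_2,y_4\rangle=0$. A vector can be written in only one way as a difference of orthogonal elements of $K$. Hence $y_1$ and $y_3$ are the positive and negative spectral parts of $y_1-y_3$, and so they are polynomials in $y_1-y_3$. The same applies to $y_2$ and $y_4$. Thus $y_1,\dots,y_4$ lie in the subalgebra $\mathbb J$ generated by the identity, $y_1-y_3$ and $y_2-y_4$.

By Proposition 1, the cone of squares $K_0$ of $\mathbb J$ embeds isometrically in some $\mathcal S_m^+$. Since $K_0\subset K$ and $K_0$ is self-dual in $\mathbb J$, the orthogonal projection onto $\mathbb J$ maps $K$ into $K_0$. Projecting the five vectors changes only $x_{55}$, and does not increase it. Therefore $X\in\mathcal P_5$.

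This proves (b) for matrices of type II. Lemmas 4 and 5 then show that $K$ is perfect, and Lemma 3 gives (b) for matrices of type I.

Finally, assume (d), so that Lemma 5 applies. Call a set of pairwise orthogonal atoms of a face $G$ a *frame of $G$* if its sum is $c_G$. Such a frame has $\|c_G\|^2$ elements.

Let $x$ be an atom of $G$. The vector $c_G-x$ has nonnegative inner product with every atom of $G$, so it lies in $G^*=G$. It is orthogonal to $x$, and it has inner product one with every atom of $G\cap x'$. Hence
$$c_G=x+c_{G\cap x'}.$$
By induction, every set of pairwise orthogonal atoms of $G$ extends to a frame of $G$.

Moreover, every $y$ in the span of a nonzero face $G$ is a linear combination of a frame of $G$. To see this, let $\lambda$ be the minimum of $\langle y,k\rangle/\langle c_G,k\rangle$ over unit vectors $k\in G$, attained at $q$. Then $y-\lambda c_G$ lies in the smaller face $G\cap q'$. By induction it is a combination of a frame of that face, and we extend this frame to one of $G$.

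Now let $a\ne b$ be atoms, and let $G$ be the smallest face containing $a+b$. Together with $\bar a=c_G-a$ and $\bar b=c_G-b$ they form a crossing, so $\|c_G\|^2\le2$. If the frames of $G$ had one element, we would have $a=c_G=b$. Therefore
$$\|c_G\|^2=2,\qquad\bar a\text{ and }\bar b\text{ are atoms}.\tag{9}$$
Let $P_a$ be the orthogonal projection onto the span of $a'$. It maps $K$ into $K$, and $P_ab+P_a\bar b=P_ac_G=\bar a$. Since $\bar a$ is an atom, $P_ab$ is a multiple of $\bar a$. Thus
$$P_ab=\langle b,\bar a\rangle\,\bar a=(1-\langle a,b\rangle)(c_G-a).\tag{10}$$

From (10) we construct a Jordan product, following the method of Alfsen and Shultz [AS78]. For an atom $a$, define the self-adjoint operator
$$L_ay=\tfrac12\big(y+\langle a,y\rangle a-P_ay\big).$$
For distinct atoms $a$ and $b$, (10) gives
$$L_ab=\tfrac12\big(a+b-(1-\langle a,b\rangle)c_G\big)=L_ba.$$
For a linear combination $y=\sum\lambda_ia_i$ of atoms, put $L_y=\sum\lambda_iL_{a_i}$. Then $L_yb=L_by$ for every atom $b$. Since the atoms span the space, $L_y$ depends only on $y$, and $y\circ v=L_yv$ is a commutative bilinear product. From the definition, $a\circ a=a$ and $a\circ c_K=a$ for every atom $a$, and $a\circ b=0$ for orthogonal atoms. In particular $c_K$ is an identity.

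Suppose that $a$ and $b$ are orthogonal atoms. Then $P_ab=b$, so $P_a$ commutes with the projection onto the line through $b$. For $k\in b'$ we have $P_ak\in K$ and $\langle P_ak,b\rangle=\langle k,b\rangle=0$. Thus $P_a$ leaves the span of $b'$ invariant, and so it commutes with $P_b$. The same holds with $a$ and $b$ interchanged. It follows that $L_a$ and $L_b$ commute.

Write an arbitrary vector as $y=\sum\lambda_ia_i$, where the $a_i$ form a frame of $K$. Then $y\circ y=\sum\lambda_i^2a_i$, so $L_y$ commutes with $L_{y\circ y}$. We have therefore constructed a Euclidean Jordan algebra. Since $y\in K$ exactly when all the $\lambda_i=\langle y,a_i\rangle$ are nonnegative, its cone of squares is $K$. By Proposition 1, $K$ is symmetric. $\square$

Replacing the CPSD condition by the Horn inequality singles out the orthants.

**Theorem 3.** *For a self-dual cone $K$, the following are equivalent.*

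(a) *$K$ is an orthant.*

(b) *$\mathcal G_5(K)\subset\mathcal C_5$.*

(c) *$H\bullet X\ge0$ for every type II matrix $X\in\mathcal G_5(K)$ of rank at most three.*

*Proof.* Only the implication from (c) to (a) needs proof. The set of matrices in (c) is invariant under positive diagonal scaling. Lemma 4(i) therefore gives $\langle\bar a,\bar b\rangle=0$ for every crossing. By (5), every crossing satisfies (4).

Let $a\ne b$ be atoms, and consider the crossing used in (9). It satisfies (4) with equality, so (5) gives $\langle a,b\rangle=\langle\bar a,\bar b\rangle=0$. The atoms of $K$ thus form an orthonormal basis. $\square$

The numbers in these theorems are best possible. Every DNN matrix of order at most four, or of rank at most two, is CP [BSM03]. Also, a symmetric $5\times5$ matrix with three zeros above the diagonal has type I. By Lemma 3, tests on such matrices cannot replace those of Theorems 2 and 3, since every perfect cone passes them. Section 5 gives perfect cones that are not symmetric.

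## 4 Gram matrices with $n>5$

We now apply the arguments of Section 2 to larger matrices. Let $W_4$ be the wheel consisting of a 4-cycle and a fifth vertex joined to the other four. A $5\times5$ matrix has type II exactly when its graph is contained in a copy of $W_4$.

**Theorem 4.** *Suppose that $X$ lies in $\operatorname{cl}\mathcal P_n$, or in $\mathcal G_n(K)$ for a perfect cone $K$. If $G(X)$ has no $W_4$ minor, then $X\in\mathcal C_n$.*

*Proof.* We use induction on $n$, and may assume that $n\ge5$. A 3-connected graph with at least five vertices has an edge whose contraction leaves a 3-connected graph [Tut61]. It therefore has a 3-connected minor on exactly five vertices. That minor has minimum degree at least three, and so contains $W_4$. Hence $G(X)$ is not 3-connected.

Let $S$ be a smallest set of vertices whose removal leaves a disconnected graph, so that $|S|\le2$. Let $I$ be the vertex set of one component of $G(X)-S$, and let $J$ consist of the other vertices outside $S$. Write $X=X^1+X^2+Y$ as in Lemma 2.

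The rows $I$ of $X^1$ agree with those of $X$. Thus every edge of $G(X^1)$ is an edge of $G(X)$ within $I\cup S$, except possibly one edge inside $S$. If $|S|=2$, minimality implies that both vertices of $S$ have a neighbor in every component, so they are joined by a path through $J$. In all cases, the graph of the submatrix of $X^1$ on $I\cup S$ is a minor of $G(X)$.

By induction $X^1\in\mathcal C_n$, and similarly $X^2\in\mathcal C_n$. The nonzero rows of $Y$ lie in $S$, so Lemma 1 gives $X\in\mathcal C_n$. $\square$

Theorem 4 extends the result for cycles in [LP15, Theorem 3.7] to a class that includes all series-parallel graphs. No larger minor-closed class is possible. Such a class would contain every subgraph of $W_4$, and Theorem 3 supplies a bad matrix on one of these graphs for every self-dual cone other than an orthant, including $\mathcal S_2^+$.

Next consider the Gram matrix of generators of the distinct extreme rays of a self-dual polyhedral cone. These are the *semidefinite slack matrices* of [GL23]. It is shown there that they generate extreme rays of $\mathcal D_n$ when the cone is irreducible, and that they are not CPSD unless they are diagonal. For $n=5$ they include the bad extreme rays separated in [BAD09]. We show that for every $n$, a cut can be obtained from the Horn matrix by solving one linear system.

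**Theorem 5.** *Let $X\in\mathcal D_n$ be a non-diagonal semidefinite slack matrix of a self-dual polyhedral cone, and let row $r$ have a nonzero off-diagonal entry. Then there are $i,j$ with $x_{ij}x_{rr}<x_{ir}x_{jr}$. With $\alpha=x_{ir}/x_{rr}$ and $\beta=x_{jr}/x_{rr}$, the system*
$$X\xi=X\big(e_i-e_j-(\alpha-\beta)e_r\big),\qquad\xi_k=0\ \text{ whenever }x_{rk}\ne0,$$
*has a solution. If $\xi_+$ and $\xi_-$ are its positive and negative parts and*
$$B=\big(e_i,\ (\alpha+\beta)e_r,\ e_j,\ \xi_-,\ \xi_+\big),$$
*then $V=BHB^T$ is copositive and*
$$V\bullet X=4\big(x_{ij}-x_{ir}x_{jr}/x_{rr}\big)<0.$$

*Proof.* Let $v_1,\dots,v_n$ be the generators of the cone $K$, and let $P$ be the orthogonal projection onto $v_r^\perp$. Then
$$\langle Pv_i,v_j\rangle=x_{ij}-x_{ir}x_{jr}/x_{rr}.$$
If all these numbers were nonnegative, every $Pv_k$ would lie in $K$. For $k\ne r$ with $x_{rk}>0$, the decomposition $v_k=Pv_k+(x_{rk}/x_{rr})v_r$ would then contradict the extremality of $v_k$. Hence $i$ and $j$ exist.

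Since $v_r$ generates an extreme ray of the dual of $K$, the face $v_r'$ is a facet. The vectors $v_k$ with $x_{rk}=0$ therefore span $v_r^\perp$. The linear system says that a combination $\sum\xi_kv_k$ of these vectors equals $P(v_i-v_j)$, so it is solvable.

The matrix $V$ is copositive because $B\ge0$. The matrix $B^TXB$ is the Gram matrix of vectors $y_1,\dots,y_5$ with
$$y_1=v_i,\qquad y_2=(\alpha+\beta)v_r,\qquad y_3=v_j,\qquad y_1-y_3+y_4-y_5=(\alpha-\beta)v_r,$$
and $y_4,y_5$ are orthogonal to $v_r$. By (1),
$$V\bullet X=(\alpha-\beta)^2x_{rr}+4x_{ij}-(\alpha+\beta)^2x_{rr}=4(x_{ij}-\alpha\beta x_{rr}).\qquad\square$$

## 5 Applications

We first illustrate the two parts of Lemma 4. In $\mathcal S_2^+$, the matrices
$$a=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad b=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\bar a=I-a,\qquad\bar b=I-b$$
form a crossing with $\gamma=1/4$. Twice the Gram matrix of $(a,\bar b,\bar a,b,4w)$ is the matrix $X(0)$ in the family
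$$X(\theta)=\begin{pmatrix}2&1&0&1&10\\1&2+\theta&1+\theta&0&2-\theta\\0&1+\theta&2+\theta&1&2-\theta\\1&0&1&2&10\\10&2-\theta&2-\theta&10&68+\theta\end{pmatrix}.$$
Thus $X(0)$ is CPSD. It is not CP, since $\Lambda H\Lambda\bullet X(0)=-4$ for $\Lambda=\operatorname{Diag}(7,1,1,7,2)$.

Next, $X(\theta)=X(0)+\theta vv^T$ with $v=(0,1,1,0,-1)^T$, so $X(\theta)$ is DNN for $0\le\theta\le2$. Its kernel contains $(1,-1,1,-1,0)^T$ and $(3,0,-1,4,-1)^T$. Up to scaling of the last row and column, it is therefore the matrix of a crossing with $\langle a,b\rangle=1$ and $\langle\bar a,\bar b\rangle=1+\theta$. By (5) and Lemma 4,
$$X(\theta)\in\mathcal D_5\setminus\operatorname{cl}\mathcal P_5\quad\text{for }0<\theta\le2.$$

For our second example, let $0<\alpha<1$ and consider the power cone
$$K_\alpha=\{(x,y,t):x,y\ge0,\ x^\alpha y^{1-\alpha}\ge\kappa|t|\},\qquad\kappa=\sqrt{\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$
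This choice of $\kappa$ makes $K_\alpha$ self-dual for the standard inner product. Its nonzero proper faces are rays, so it is perfect.

If $K_\alpha$ is symmetric, then $\{e_1,e_2\}$ is a frame, and Lemma 5 shows that every atom has inner product one with $e_1+e_2$. The boundary is then given by $2xy=t^2$, which forces $\alpha=1/2$. For $\alpha\ne1/2$, Theorem 2 therefore yields five vectors of $K_\alpha$ whose Gram matrix has type II and is not a limit of CPSD matrices. By Theorem 4, however, every Gram matrix from $K_\alpha$ whose graph has no $W_4$ minor is CP.

Finally, we consider the problem of embedding vectors isometrically in a semidefinite cone, studied in [FW14]. For a self-dual cone of dimension at most 26, it can be decided five vectors at a time.

**Corollary 1.** *Let $K$ be a self-dual cone of dimension at most 26. Some linear isometry maps $K$ into a cone $\mathcal S_m^+$ if and only if $\mathcal G_5(K)\subset\operatorname{cl}\mathcal P_5$, and this holds if and only if $K$ is symmetric.*

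*Proof.* Such an isometry gives $\mathcal G_5(K)\subset\mathcal P_5$. The inclusion $\mathcal G_5(K)\subset\operatorname{cl}\mathcal P_5$ implies that $K$ is symmetric, by Theorem 2. If $K$ is symmetric, its algebra is too small to have an exceptional summand, so Proposition 1 provides the isometry. $\square$

Only the last implication uses the bound on the dimension.

## 6 Conclusion

The sparse $5\times5$ matrices that arise in separating DNN from CP matrices also classify finite-dimensional self-dual cones. Gram matrices with two zeros in one row decide whether a cone is perfect. Those with two disjoint zeros decide whether it is symmetric and whether it is an orthant.

We have left two questions open. We do not know whether every $5\times5$ Gram matrix of the exceptional 27-dimensional cone is CPSD; if so, the condition on zeros could be dropped from Theorem 2(b). Also, Theorem 4 is best possible among minor-closed classes, but it does not determine all graphs on which every CPSD matrix is CP.
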